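# A fully quantum one-shot Marton inner bound with common message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a one-shot Marton inner bound with common message for finite dimensional quantum broadcast channels with two receivers. Every auxiliary system may be quantum, including the one that carries the common message, provided the three parties share a tripartite entangled state. The error is linear in the smoothing parameter $\epsilon$. When optimised over auxiliaries of unrestricted dimension, the bound is tight up to $O(\log\frac1\epsilon)$ bits and a constant factor in the error. With a classical common auxiliary, it gives both one-shot Marton regions of Sen with his resources and a polynomially smaller error. In the asymptotic independent and identically distributed limit, it gives the common message capacity under tripartite assistance as a single-letter supremum. For an explicit family of channels, its rates exceed the capacity under arbitrary pairwise entanglement by a factor tending to two, which is the largest factor possible.

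## 1 Introduction

Marton's coding scheme for the broadcast channel [1] has two layers. A common auxiliary $U_0$ is decoded by both receivers, and two personal auxiliaries $U_1,U_2$ are superposed on it. The scheme copies $U_0$ freely: each receiver holds the list of common codewords, and each common codeword generates many personal ones. A quantum system cannot be copied in this way.

Quantum versions of Marton's bound with classical auxiliaries were proved by Savov and Wilde [2], Radhakrishnan, Sen and Warsi [3], and Hirche and Morgan [4]. Dupuis, Hayden and Li [5] and Anshu, Jain and Warsi [6] made $U_1,U_2$ quantum. They used *pairwise* entanglement, that is, a separate state between the sender and each receiver.

Sen [7] added a common message in the *one-shot* setting, where the channel is used once, by means of his joint typicality lemma [8]. With smoothing parameter $\delta$, his codes have error $2^7\delta^{1/6}$ without assistance and $2^7\delta^{1/10}$ with pairwise assistance. In both theorems $U_0$ is classical, and he posed the removal of this restriction as an open problem.

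Later, Salek, Hayden and Hayashi [9] gave another proof of the unassisted bound by non-unique decoding. Their one-shot error carries eigenvalue counts that come from pinching. Watanabe, Matsuura and Takagi [10] proved a universal assisted Marton bound for any number of receivers. Wilde [11] simplified Sen's decoder for multiple access channels. For classical channels, Huang, Liu and Liu [12] showed that Marton's single-letter region is suboptimal, and Yao and Jafar [13] found the capacity region under non-signalling assistance. We know of no earlier Marton bound with a quantum common auxiliary.

In this paper we prove such a bound. One cannot simply allow $U_0$ to be quantum in Sen's inequalities, because the resulting statement is false (see the remark ending Section 4). We take the common auxiliary to be a bipartite system $W_1W_2$, with one share for each receiver and a purification held by the sender. Our results are as follows.

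1. With tripartite assistance, the fully quantum region is achievable with error $2^7\epsilon$ at smoothing parameter $\epsilon$ (Theorem 1). The theorem specialises to unassisted and to pairwise assisted codes, for which [7] needs smoothing parameters $\epsilon^6$ and $\epsilon^{10}$ to reach this error. At exactly the rates of [7], our error is $2^8\delta^{1/2}$ (Corollary 1).
2. In each of the three models, the bound is tight up to $O(\log\frac1\epsilon)$ bits and the factor $2^7$ in the error, when the auxiliary dimensions are unrestricted (Theorem 2).
3. In the independent and identically distributed (iid) limit, the bound attains the tripartite assisted common message capacity of every two receiver channel (Theorem 3). The formula is single-letter, again without a dimension bound.
4. On explicit channels, our iid region beats *every* pairwise assisted code by a factor tending to $2$, in both the common rate and the personal sum rate (Theorem 4). It therefore beats Sen's region evaluated on blocks of any length. With $K$ receivers, the corresponding gain from multipartite entanglement tends to $K$, and no channel has a larger gain.

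The gain in iid rates uses tripartite entanglement. In the two resource models of [7], our improvement is in the one-shot bound.

### 1.1 Organisation of the paper

Section 2 fixes notation and lists the standard facts we need. Section 3 proves one covering lemma and two decoding lemmas. Section 4 contains the inner bound, its converse and its iid consequences. Section 5 separates multipartite from pairwise assistance, and Section 6 lists some open questions.

## 2 Preliminaries

We work in finite dimensions and take logarithms to base two. A POVM element is an operator $0\le T\le\mathbb 1$. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. We freely use data processing, strong subadditivity and weak monotonicity, $H(A|B)+H(A|C)\ge0$ [14]. Strong subadditivity gives
$$I(A_1:\cdots:A_K|Q):=\sum_kH(A_k|Q)-H(A_1\cdots A_K|Q)\ge0 .$$

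Let $\rho=\sum_up(u)|u\rangle\langle u|^{U_0}\otimes\rho_u$ be classical on $U_0$. For disjoint registers $A,B$ put
$$\rho^{[A;B]}:=\sum_up(u)|u\rangle\langle u|^{U_0}\otimes\rho_u^A\otimes\rho_u^B ,$$
and define $\rho^{[A;B;C]}$ likewise. A one dimensional register is called *trivial*.

In the rest of this section, $0<\epsilon\le\frac12$ and $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

**Definition 1.** The hypothesis testing and smooth max relative entropies are
$$D_H^\epsilon(\rho\|\sigma):=-\log\min\{\operatorname{Tr}T\sigma:\ 0\le T\le\mathbb 1,\ \operatorname{Tr}T\rho\ge1-\epsilon\},$$
$$D_\infty^\epsilon(\rho\|\sigma):=\min\{\gamma:\ 0\le\rho'\le2^\gamma\sigma,\ \operatorname{Tr}\rho'\le1,\ \|\rho-\rho'\|_1\le\epsilon\}.$$

The smooth max informations of [7] minimise over subsets of this ball. They are therefore at least the corresponding $D_\infty^\epsilon$.

On operators supported on $\operatorname{supp}\sigma$ we use the inner product $\langle\Gamma,\Gamma'\rangle_\sigma:=\operatorname{Tr}[\Gamma^\dagger\sigma^{-1/2}\Gamma'\sigma^{-1/2}]$, with norm $\|\cdot\|_\sigma$.

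**Definition 2.** The *covering cost* $C^\epsilon(\rho\|\sigma)$ is the least integer $r\ge0$ for which there are Hermitian $\Gamma,\Xi$ supported on $\operatorname{supp}\sigma$ with
$$\rho-\sigma=\Gamma+\Xi,\qquad\|\Gamma\|_\sigma^2\le\epsilon2^r,\qquad\|\Xi\|_1\le\epsilon .$$

It satisfies
$$C^\epsilon(\sigma\|\sigma)=0,\qquad C^\epsilon(\rho\|\sigma)\le D_\infty^\epsilon(\rho\|\sigma)+\log\tfrac1\epsilon+1. \tag{1}$$
For the inequality, take an optimal pair $\rho',\gamma$ in Definition 1 and set $\Gamma=\rho'-\sigma$. Since $\frac12\le\operatorname{Tr}\rho'\le1$, we get $\|\Gamma\|_\sigma^2=\|\rho'\|_\sigma^2-2\operatorname{Tr}\rho'+1\le2^\gamma$. Also $2^\gamma\ge\frac12\ge\epsilon$, so $r=\lceil\gamma+\log\frac1\epsilon\rceil$ is admissible.

**Fact 1** (Fidelity [14, 15]). Fidelity does not decrease under channels. Moreover:

- (a) (Fuchs–Caves) For any two states, some POVM has outcome distributions whose fidelity equals that of the states.
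- (b) (Uhlmann) If $\phi^{AE}$ purifies $\pi^E$ and $\tau^{XE}$ is a state, then some channel $\mathcal E^{A\to X}$ satisfies $F(\mathcal E(\phi),\tau^{XE})=F(\pi^E,\tau^E)$.
- (c) For states $\omega,\tau$ and a POVM element $\Lambda$, we have $\sqrt{\operatorname{Tr}\Lambda\omega}\le\sqrt{\operatorname{Tr}\Lambda\tau}+\sqrt{1-F(\omega,\tau)^2}$.

To see (c), write the two probabilities as $\sin^2x$ and $\sin^2y$ with $x,y\in[0,\frac\pi2]$. Then $F\le\cos(x-y)$ and $\sin x\le\sin y+\sin|x-y|$.

**Fact 2** (Hayashi–Nagaoka [16]). For any finite family of POVM elements $S_\mu$, there is a POVM $\{\Lambda_\mu\}$ with
$$\mathbb 1-\Lambda_\mu\le2(\mathbb 1-S_\mu)+4\sum_{\mu'\ne\mu}S_{\mu'} .$$

**Fact 3** (Stein's lemma and equipartition [15]). As $n\to\infty$, both $\frac1nD_H^\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n})$ and $\frac1nD_\infty^\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n})$ tend to $D(\rho\|\sigma)$.

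## 3 The covering and decoding lemmas

We begin with a convex split lemma in the presence of a quantum register $W$. Its proof uses the mean-zero decomposition of Cheng, Gao and Berta [17]; see also Colomer and Winter [18] and Sen [19]. We prove the conditional fidelity version that we need.

Let $\rho^{U_0WU_1U_2}$ be classical on $U_0$. For non-empty $S\subseteq\{1,2\}$ define $\rho_S:=\rho^{U_0WU_S}$ and
$$\sigma_1:=\rho^{[W;U_1]},\quad\sigma_2:=\rho^{[W;U_2]},\quad\sigma_{12}:=\rho^{[W;U_1;U_2]},\qquad c_S:=C^\epsilon(\rho_S\|\sigma_S). \tag{2}$$

**Lemma 1** (Covering). Let $r_1\ge c_1$ and $r_2\ge c_2$ be integers with $r_1+r_2\ge c_{12}$. Put
$$\pi:=\sum_up(u)|u\rangle\langle u|\otimes\rho_u^W\otimes(\rho_u^{U_1})^{\otimes2^{r_1}}\otimes(\rho_u^{U_2})^{\otimes2^{r_2}} .$$
For $j=(j_1,j_2)$, define $\tau_j$ in the same way, except that $W$, copy $j_1$ of $U_1$ and copy $j_2$ of $U_2$ are jointly in the state $\rho_u^{WU_1U_2}$. Let $\tau$ be the uniform average of the $\tau_j$. Then
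$$1-F(\tau,\pi)^2\le19\epsilon .$$

**Proof:** Let $\mathcal R_k$ be the channel that reads $u$ and replaces $U_k$ by a fresh copy of $\rho_u^{U_k}$. For $j_S=(j_k)_{k\in S}$, let $\mathcal I_{j_S}$ be the channel on $U_0WU_S$ that reads $u$, places $U_k$ in position $j_k$ for $k\in S$, and fills all other positions as in $\pi$. With $r_S:=\sum_{k\in S}r_k$, define
$$\Theta_S:=2^{-r_S}\sum_{j_S}\mathcal I_{j_S}\circ\prod_{k\in S}(\mathrm{id}-\mathcal R_k).$$
Expanding $\mathrm{id}=\prod_k(\mathcal R_k+(\mathrm{id}-\mathcal R_k))$ gives $\tau=\pi+\sum_S\Theta_S(\rho_S)$. Also $\Theta_S(\sigma_S)=0$.

Write $\rho_S-\sigma_S=\Gamma_S+\Xi_S$ as in Definition 2. Dephasing $U_0$ increases neither norm, so we may take both operators block diagonal in $u$. Then
$$\tau-\pi=\Gamma+\Xi,\qquad\Gamma:=\sum_S\Theta_S(\Gamma_S),\quad\Xi:=\sum_S\Theta_S(\Xi_S).$$
Each factor $\mathrm{id}-\mathcal R_k$ at most doubles the trace norm. Hence $\|\Xi\|_1\le(2+2+4)\epsilon=8\epsilon$.

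On block $u$, the form $\langle\cdot,\cdot\rangle_\pi$ is $p(u)^{-1}$ times the tensor product of the forms of the individual factors. A factor $\alpha$ satisfies $\langle\alpha,M\rangle_\alpha=\operatorname{Tr}M$. So $\alpha$ is a unit vector, and replacement by $\alpha$ is the orthogonal projection onto it. Consequently $\mathcal I_{j_S}$ is an isometry and $\prod_{k\in S}(\mathrm{id}-\mathcal R_k)$ is an orthogonal projection.

The summand of $\Gamma$ indexed by $(S,j_S)$ is orthogonal to the relevant factor in the positions $j_S$, and parallel to it in all other $U$ positions. Distinct summands are therefore orthogonal, and
$$\|\Gamma\|_\pi^2\le\sum_S2^{-r_S}\|\Gamma_S\|_{\sigma_S}^2\le3\epsilon .$$

Take a POVM $\{M_z\}$ attaining $F(\tau,\pi)$. Let $p_z,q_z,g_z,x_z$ be the traces of $M_z$ against $\tau,\pi,\Gamma,\Xi$. All four operators are supported on $\operatorname{supp}\pi$, so we may omit outcomes with $q_z=0$.

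Put $O:=\sum_z(g_z/q_z)M_z$ and $\kappa:=\sum_zg_z^2/q_z$. We have $O^2\le\sum_z(g_z/q_z)^2M_z$. Two applications of Cauchy–Schwarz then give
$$\kappa=\operatorname{Tr}O\Gamma\le\|\Gamma\|_\pi\big(\operatorname{Tr}O\sqrt\pi O\sqrt\pi\big)^{1/2}\le\|\Gamma\|_\pi(\operatorname{Tr}O^2\pi)^{1/2}\le\|\Gamma\|_\pi\sqrt\kappa .$$
Thus $\kappa\le3\epsilon$.

Finally, let $h_z:=(\sqrt{p_z}-\sqrt{q_z})^2$ and $w_z:=\frac{\sqrt{p_z}-\sqrt{q_z}}{\sqrt{p_z}+\sqrt{q_z}}$. Then $|w_z|\le1$ and $w_z^2q_z\le h_z$, so
$$h_z=w_z(g_z+x_z)\le\frac{h_z}2+\frac{g_z^2}{2q_z}+|x_z| .$$
Summing over $z$, we obtain $1-F^2\le2(1-F)=\sum_zh_z\le\kappa+2\|\Xi\|_1\le19\epsilon$. $\square$

The next lemma finds the group that contains the correct codeword without finding the codeword itself. The idea of forming a union of tests from their sum appears in Harrow, Lin and Montanaro [20]. Non-unique decoding was applied to Marton's code, by pinching, in [9].

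**Lemma 2** (Non-unique decoding). Let $T_{\mu,i}$ be a finite family of POVM elements and let $\eta>0$. There is a POVM $\{\Lambda_\mu\}$ such that, for all $\mu$ and $i$,
$$\mathbb 1-\Lambda_\mu\le2(\mathbb 1-T_{\mu,i})+2\eta\mathbb 1+\frac4\eta\sum_{\mu'\ne\mu}\sum_{i'}T_{\mu',i'} .$$

**Proof:** Put $G_\mu:=\sum_iT_{\mu,i}$ and $S_\mu:=G_\mu(G_\mu+\eta)^{-1}$. Then $S_\mu$ is a POVM element and $S_\mu\le G_\mu/\eta$. Inversion reverses the operator order, so
$$\mathbb 1-S_\mu=\eta(G_\mu+\eta)^{-1}\le\eta(T_{\mu,i}+\eta)^{-1}\le\mathbb 1-T_{\mu,i}+\eta\mathbb 1 .$$
The last step uses $\frac\eta{x+\eta}\le1-x+\eta$ on $[0,1]$. This holds at both endpoints, and its left side is convex. Now apply Fact 2. $\square$

We also need a union bound for two successive measurements, of the kind proved by Gao [21].

**Lemma 3.** Let $\tau$ be a state, and let $\Lambda,\Lambda'$ be POVM elements with $\operatorname{Tr}\Lambda\tau\ge1-\alpha$ and $\operatorname{Tr}\Lambda'\tau\ge1-\beta$. Then
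$$1-\operatorname{Tr}[\Lambda'\sqrt\Lambda\,\tau\sqrt\Lambda]\le\alpha+(\sqrt\alpha+\sqrt\beta)^2 .$$

**Proof:** The left side equals $\operatorname{Tr}(\mathbb 1-\Lambda)\tau+\|\sqrt{\mathbb 1-\Lambda'}\sqrt\Lambda\sqrt\tau\|_2^2$. The Hilbert–Schmidt norm here is at most $\sqrt\beta+\|(\mathbb 1-\sqrt\Lambda)\sqrt\tau\|_2$. The claim follows from $(\mathbb 1-\sqrt\Lambda)^2\le\mathbb 1-\Lambda$. $\square$

## 4 Broadcast channel

Let $\mathfrak C:X\to Y_1Y_2$ be a quantum channel from Alice to two receivers. Alice holds independent uniform messages $m_0,m_1,m_2$ from sets of sizes $2^{R_0},2^{R_1},2^{R_2}$. Receiver $k$ must output $(m_0,m_k)$.

A code consists of a state $\phi^{AE_1E_2}$ independent of the messages, an encoding channel $A\to X$ for each message triple, and a POVM on $E_kY_k$ for each $k$. Its *error* is the average probability that at least one receiver is wrong. We distinguish three models:

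- *unassisted*, where $\phi$ is trivial;
- *pairwise assisted*, where $\phi=\phi_1^{A_1E_1}\otimes\phi_2^{A_2E_2}$;
- *tripartite assisted*, where $\phi$ is arbitrary.

An *auxiliary state* is a state $\psi^{U_0W_1W_2U_1U_2X}$ that is classical on $U_0$. The register $U_0$ may be trivial, and then $\psi$ is completely arbitrary. We keep $U_0$ so that one theorem covers all three models.

Put $\rho:=\mathfrak C(\psi)$ and $W:=W_1W_2$. Define $c_1,c_2,c_{12}$ by (2), and set
$$\begin{aligned}
a_k&:=D_H^\epsilon\big(\rho^{U_0W_kU_kY_k}\,\big\|\,\rho^{[W_k;U_k]}\otimes\rho^{Y_k}\big),\\
b_k&:=D_H^\epsilon\big(\rho^{U_0W_kU_kY_k}\,\big\|\,\rho^{[W_kY_k;U_k]}\big),\\
c&:=\max\{c_{12},\,c_1+c_2\}.
\end{aligned}$$
None of these quantities conditions on a quantum register. Quantum conditional informations will arise as their differences.

**Theorem 1** (Fully quantum one-shot Marton, common message). Let $\psi$ be an auxiliary state, let $0<\epsilon\le\frac12$, and put $\lambda:=2\log\frac4\epsilon$. Suppose that
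$$\begin{aligned}
R_0+R_1&\le a_1-c_1-\lambda,\\
R_0+R_2&\le a_2-c_2-\lambda,\\
R_0+R_1+R_2&\le a_1+b_2-c-2\lambda,\\
R_0+R_1+R_2&\le a_2+b_1-c-2\lambda,\\
2R_0+R_1+R_2&\le a_1+a_2-c-2\lambda .
\end{aligned}\tag{3}$$
Then there is a tripartite assisted code with error at most $2^7\epsilon$. If $W_1,W_2$ are trivial, the code can be taken pairwise assisted. If in addition $\psi$ is classical on $U_1U_2$, it can be taken unassisted.

**Proof:** We keep the division of the codebook into pages from [7], and use the position based coding of [6].

**Rate splitting:**

Regard $m_i$ as a string of $L_i:=\lceil R_i\rceil$ bits. Put $A_k:=\lceil a_k-\lambda+2\rceil$ and $B_k:=\lceil b_k-\lambda+2\rceil$. Then
$$2^{A_k-a_k}\le\epsilon^2/2,\qquad2^{B_k-b_k}\le\epsilon^2/2 . \tag{4}$$
For $\{k,k'\}=\{1,2\}$, the inequalities (3) imply
$$\begin{gathered}
L_0+L_k\le A_k-c_k,\qquad L_0+L_1+L_2\le A_k+B_{k'}-c,\\
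2L_0+L_1+L_2\le A_1+A_2-c .
\end{gathered}\tag{5}$$

The integer intervals $[c_k,A_k-L_0-L_k]$ are therefore non-empty. Their left ends sum to at most $c$ and their right ends to at least $c$. So we can choose an integer $r_k$ in the $k$th interval with $r_1+r_2=c$. Define
$$s_k:=\min\{L_k,\max\{B_k-r_k,0\}\},\qquad s_0:=L_0+(L_1-s_1)+(L_2-s_2).$$
We claim that
$$s_0+s_k+r_k\le A_k,\qquad\text{and}\qquad s_k+r_k\le B_k\ \text{ whenever }s_k>0 . \tag{6}$$
The second statement is immediate. For the first, note that $s_0+s_k+r_k=L_0+L_k+r_k+(L_{k'}-s_{k'})$. If $s_{k'}=L_{k'}$, this is at most $A_k$ by the choice of $r_k$. Otherwise $s_{k'}\ge B_{k'}-r_{k'}$, and it is at most $L_0+L_1+L_2+c-B_{k'}\le A_k$ by (5).

Let $\nu_k$ be the last $s_k$ bits of $m_k$. The other $s_0$ bits of $(m_0,m_1,m_2)$ form the page index $\mu$.

**Codebook:**

There are $2^{s_0}$ independent pages. Page $\mu'$ has a sample $u(\mu')$ from $p$, known to all parties. Given $u(\mu')=u$, the page contains the following systems in tensor product:

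- registers $W_1(\mu')W_2(\mu')$ in the state $\psi_u^{W_1W_2}$;
- for each $k$, each $\nu\in\{0,1\}^{s_k}$ and each $1\le i\le2^{r_k}$, a register $U_k(\mu',\nu,i)$ in the state $\psi_u^{U_k}$.

Receiver $k$ holds all the $W_k$ and $U_k$ registers. Alice holds a purification of each tensor factor. Let $\mathbf u$ be the list of samples. Let $E$ consist of $\mathbf u$ and the registers of both receivers, and let $\pi^E$ be its state.

**Encoding:**

Fix a message $(\mu,\nu_1,\nu_2)$. For $j=(j_1,j_2)$, define an ideal state $\tau_j^{EX}$ as follows. The list $\mathbf u$ has the same distribution as before. Given $\mathbf u$, the registers
$$W_1(\mu)\,W_2(\mu)\,U_1(\mu,\nu_1,j_1)\,U_2(\mu,\nu_2,j_2)\,X$$
are in the state $\psi_{u(\mu)}$. All other registers are as in $\pi$, in tensor product with these. Let $\tau$ be the uniform average of the $\tau_j$.

The states $\pi^E$ and $\tau^E$ arise from the two states of Lemma 1 by the same channel, which appends the remaining registers. Hence $1-F(\pi^E,\tau^E)^2\le19\epsilon$.

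For each $\mathbf u$, Alice applies to her purifications the channel given by Fact 1(b) for $\pi_{\mathbf u}$ and $\tau_{\mathbf u}$. She feeds its output $X$ into $\mathfrak C$. Let $\omega^{EX}$ be the actual state just before $\mathfrak C$. The fidelity of two states with the same distribution of $\mathbf u$ is the average of the conditional fidelities, so
$$1-F(\omega^{EX},\tau^{EX})^2\le19\epsilon . \tag{7}$$

**Decoding:**

Fix a receiver $k$. Let $T$ and $T'$ be optimal tests for $a_k$ and $b_k$. By dephasing, we may take them block diagonal in $U_0$. Write $T_{\mu',\nu,i}$ and $T'_{\mu',\nu,i}$ for these tests applied to $u(\mu')$, $W_k(\mu')$, $U_k(\mu',\nu,i)$ and $Y_k$.

For each $\mathbf u$, Lemma 2 with $\eta=\epsilon$ turns the tests $T_{\mu',\nu,i}$, grouped by page, into a POVM $\{\Lambda_{\mu'}\}$. The receiver measures with Kraus operators $\sqrt{\Lambda_{\mu'}}$ and obtains a page $\hat\mu$. If $s_k=0$, he has finished.

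Otherwise he measures the POVM that Fact 2 builds from the tests $\{T'_{\hat\mu,\nu,i}\}_{\nu,i}$ and obtains $(\hat\nu,\hat\imath)$. He reads his estimate of $(m_0,m_k)$ from $(\hat\mu,\hat\nu)$.

**Error probability:**

We first bound the error in the state $\mathfrak C(\tau_j)$ for a fixed $j$. The tests $T_{\mu,\nu_k,j_k}$ and $T'_{\mu,\nu_k,j_k}$ act on $\rho^{U_0W_kU_kY_k}$. Each accepts with probability at least $1-\epsilon$.

A page $\mu'\ne\mu$ is independent of $Y_k$. So $T_{\mu',\nu,i}$ acts on $\rho^{[W_k;U_k]}\otimes\rho^{Y_k}$ and accepts with probability $2^{-a_k}$. By Lemma 2, (4) and (6), the first measurement errs with probability at most
$$2\epsilon+2\epsilon+\frac4\epsilon\,2^{s_0+s_k+r_k-a_k}\le6\epsilon .$$

Suppose $s_k>0$. For $(\nu,i)\ne(\nu_k,j_k)$, the test $T'_{\mu,\nu,i}$ acts on $\rho^{[W_kY_k;U_k]}$ and accepts with probability $2^{-b_k}$. On the undisturbed state, the second measurement for page $\mu$ therefore errs with probability at most
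$$2\epsilon+4\cdot2^{s_k+r_k-b_k}\le2\epsilon+2\epsilon^2\le3\epsilon .$$

By Lemma 3, receiver $k$ errs with probability at most $6\epsilon+(\sqrt6+\sqrt3)^2\epsilon<23.5\epsilon$. Given $\mathbf u$, the receivers measure disjoint systems, so the ordinary union bound applies. The total error is at most $47\epsilon$ in each $\tau_j$, and hence in $\tau$.

By (7) and Fact 1(c), the actual error for every message is at most
$$(\sqrt{47}+\sqrt{19})^2\epsilon<2^7\epsilon .$$
Now fix a value of $\mathbf u$ that minimises the average error. This gives a tripartite assisted code. If $W$ is trivial, every tensor factor of the shared state involves only one receiver, so the code is pairwise assisted.

If $U_1,U_2$ are also classical, then all of $E$ is classical. Given its value $e$, Alice may simply prepare $\tau_e^X$, or any state if $e$ has probability zero under $\tau$. This encoder attains the fidelity $F(\pi^E,\tau^E)$. The tests can be taken block diagonal in $U_0U_k$, so $E$ is merely shared randomness. Fixing its best value gives an unassisted code. $\square$

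**Corollary 1.** Let $\delta\le\frac1{16}$. Every rate triple admitted by Theorem 1 or Theorem 2 of [7] with smoothing parameter $\delta$ is achievable in the same model with error at most $2^8\delta^{1/2}$.

**Proof:** Take $W$ trivial and $\epsilon=2\sqrt\delta$. In the notation of [7], $a_k=I_H^\epsilon(U_0U_k:Y_k)$ and $b_k=I_H^\epsilon(U_k:Y_k|U_0)$. These are at least their values at $\delta$. Also $\lambda=2+\log\frac1\delta$.

Let $I_\infty$ be the smooth max information between $U_1$ and $U_2$ given $U_0$ that appears in the relevant theorem of [7]. By (1), $c_1=c_2=0$ and
$$c+2\lambda\le I_\infty+4+\tfrac52\log\tfrac1\delta .$$
The regions of [7] have the form (3). They subtract $2+\log\frac1\delta$ in the first two lines and $I_\infty+4+4\log\frac1\delta$ in the last three. $\square$

We next show that little is lost in Theorem 1. Anshu, Jain and Warsi [22] proved a converse of this kind without a common message.

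**Theorem 2** (One-shot converse). Suppose a code with error at most $\epsilon$ exists in one of the three models, where $0<\epsilon\le\frac12$. Then (3) holds with $\lambda$ replaced by $0$, for an auxiliary state of the type that Theorem 1 associates with that model.

**Proof:** Consider the joint state of the messages $M_0M_1M_2$, the registers $E_1E_2$ and the input $X$. Put $U_0=M_0$. In the tripartite model put $W_k=E_k$ and $U_k=M_k$. In the other two models take $W_k$ trivial and $U_k=M_kE_k$.

Encoding does not change the state of $E_1E_2$. So $U_0,W,U_1,U_2$ are in a product state, and $c_1=c_2=c=0$.

Consider the test that runs the decoder of receiver $k$ and accepts if its output equals $(M_0,M_k)$. It accepts the true state with probability at least $1-\epsilon$. In the second argument of $a_k$, the pair $(M_0,M_k)$ is uniform and independent of $E_kY_k$. Thus $a_k\ge R_0+R_k$. In the second argument of $b_k$, the message $M_k$ is uniform and independent of everything else. Thus $b_k\ge R_k$. The five inequalities follow. $\square$

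We now pass to the iid setting, where rates are measured per channel use. A tuple is *achievable* if the error can be made to vanish. The capacity region is the closure of the set of achievable tuples. Define
$$\begin{gathered}
\Delta_1:=I(U_1:W_2|U_0W_1),\qquad\Delta_2:=I(U_2:W_1|U_0W_2),\\
\Delta:=I(W_1U_1:W_2U_2|U_0)-I(W_1:W_2|U_0).
\end{gathered}$$
Differences like $\Delta$ occur in the conditional entanglement of Yang, Horodecki and Wang [23]. By the chain rule, $\Delta=\Delta_1+\Delta_2+I(U_1:U_2|U_0W)$.

**Corollary 2.** For every auxiliary state, all non-negative triples satisfying the following inequalities are achievable with tripartite assistance:
$$\begin{aligned}
R_0+R_k&<I(U_0W_kU_k:Y_k)-\Delta_k\qquad(k=1,2),\\
R_0+R_1+R_2&<I(U_0W_1U_1:Y_1)+I(U_2:Y_2|U_0W_2)-\Delta,\\
R_0+R_1+R_2&<I(U_0W_2U_2:Y_2)+I(U_1:Y_1|U_0W_1)-\Delta,\\
2R_0+R_1+R_2&<I(U_0W_1U_1:Y_1)+I(U_0W_2U_2:Y_2)-\Delta .
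\end{aligned}$$

**Proof:** Apply Theorem 1 to $\mathfrak C^{\otimes n}$ and $\psi^{\otimes n}$ with an arbitrarily small fixed $\epsilon$. Put $\iota_k:=I(U_k:W_k|U_0)$. Fact 3, (1) and the chain rule give
$$\frac{a_k}n\to\iota_k+I(U_0W_kU_k:Y_k),\qquad\frac{b_k}n\to\iota_k+I(U_k:Y_k|U_0W_k),$$
$$\limsup\frac{c_k}n\le\iota_k+\Delta_k,\qquad\limsup\frac{c_{12}}n\le\iota_1+\iota_2+\Delta .$$
Since $\Delta\ge\Delta_1+\Delta_2$, the last bound also holds for $c$. The terms $\iota_k$ then cancel in (3). $\square$

For trivial $W$ this is the iid form of Sen's region. With quantum $W$, it is optimal for the common message on every channel.

**Theorem 3** (Common message capacity). The tripartite assisted capacity of $\mathfrak C$ for a common message alone is
$$C_0=\sup_{\psi^{W_1W_2X}}\ \min_kI(W_k:Y_k),$$
where $W_1,W_2$ have arbitrary finite dimension. Suppose that both marginal channels equal one channel with isometric extension $V:X\to YZ$. Then
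$$C_0=\sup_{\alpha^X}\ \big[H(Y)-E_{\rm sq}(Y:Z)\big]_{V\alpha V^\dagger},$$
where $E_{\rm sq}(Y:Z):=\frac12\inf I(Y:Z|Q)$, with the infimum over extensions $Q$, is the squashed entanglement [24].

**Proof:** Achievability is Corollary 2 with $U_0,U_1,U_2$ trivial. Conversely, take a code for $n$ uses with error $\epsilon$. Fano's inequality, the independence of $M_0$ and $E_k$, and the chain rule give
$$(1-\epsilon)nR_0-1\le I(M_0:Y_k^n|E_k)\le I(M_0E_k:Y_k^n)\le\sum_{i=1}^nI(M_0E_kY_k^{i-1}:Y_{k,i}).$$
Choose $i$ uniformly, apply the channel to the first $i-1$ inputs, and put $X=X_i$. Let $W_k$ consist of $E_kY_k^{i-1}$ and copies of the classical variables $M_0$ and $i$. These two registers are disjoint, and $nI(W_k:Y_k)$ is at least the sum above. This proves the first formula.

Now suppose the marginal channels agree. Swap $W_1$ and $W_2$ according to a fair coin recorded in both. This replaces each $I(W_k:Y)$ by the average of the two, so we may maximise the average instead of the minimum.

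By enlarging $W_2$, we may assume that $\psi$ is pure. Then $H(Y|W_2)=-H(Y|ZW_1)$, and the average equals $H(Y)-\frac12I(Y:Z|W_1)$. Every extension of $V\alpha V^\dagger$ arises in this way, because its $YZ$ part is supported on the range of $V$. $\square$

The second formula parallels that of Matsumoto, Shimono and Winter [25] for the Holevo capacity, which has entanglement of formation in place of $E_{\rm sq}$.

**Remark:**

A single quantum $U_0$ in Sen's iid inequalities would allow the common rate $\min_kI(U_0:Y_k)$. This rate is not achievable in general. Consider the channel that hands a qubit to a uniformly random receiver and an erasure flag to the other. If $U_0$ is maximally entangled with $X$, then $I(U_0:Y_k)=1$ for both $k$. However, $I(W_k:Y_k)=\frac12I(W_k:X)$, and weak monotonicity gives $I(W_1:X)+I(W_2:X)\le2$. Theorem 3 then gives $C_0\le\frac12$.

## 5 Fermionic broadcast channel

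We now show that quantum $W$ yields rates that no pairwise assisted code achieves. The argument works for $K$ receivers, where receiver $k$ wants $(m_0,m_k)$. *Multipartite* assistance means an arbitrary state shared by all $K+1$ parties.

Let $\wedge^N\subseteq(\mathbb C^d)^{\otimes N}$ be the antisymmetric subspace, and call the $N$ tensor factors *particles*. By unitary invariance and irreducibility, any $t$ particles of the maximally mixed state on $\wedge^N$ are maximally mixed on $\wedge^t$.

Fix integers $K,\ell\ge2$, and put $d:=3K\ell$ and $N:=2K\ell$. The channel $\mathfrak F_{K,\ell}$ takes a state on $\wedge^N$ and $K$ labels $x_k\in\mathbb Z_d^2$, which it measures in the computational basis. It applies the generalised Pauli operator with label $x_k$ to particle $k$ and gives that particle to receiver $k$. The labels and the other particles are discarded.

**Theorem 4** (Multipartite versus pairwise assistance). Put $\beta:=\log d+K(\log\log d+5)$.

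1. On $\mathfrak F_{K,\ell}$, every non-negative tuple with $R_0+R_k\le\log d-\log(3K)$ for all $k$ is achievable with multipartite assistance. For $K=2$ these triples lie in the region of Corollary 2.
2. For every $n$ and every input state $\psi^{U_0U_1\cdots U_KX^n}$ of $\mathfrak F_{K,\ell}^{\otimes n}$ that is classical on $U_0$,
$$\sum_kI(U_0U_k:Y_k^n)-I(U_1:\cdots:U_K|U_0)\le n\beta . \tag{8}$$
   Every tuple achievable on $\mathfrak F_{K,\ell}$ with pairwise assistance satisfies $\sum_k(R_0+R_k)\le\beta$.
3. On any channel with $K$ receivers, the multipartite assisted capacity region is contained in $K$ times the pairwise assisted capacity region.

For fixed $K$ and $\ell\to\infty$, the ratio of the two common message capacities therefore tends to $K$. So does the ratio of the two sum capacities for personal messages. For $K=2$, the left side of (8) is the bound on $2R_0+R_1+R_2$ in Sen's iid region, evaluated on a block of $n$ letters.

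The shared state in Part 1 is a Slater determinant. Christandl, Schuch and Winter [26] used such extensions to show that the antisymmetric state has small squashed entanglement.

Part 2 needs an entropy bound for fermions. For $n=1$, estimates of this type are due to Christiansen [27] and Visconti [28]. We need explicit constants, and a bound that allows entanglement across the $n$ channel inputs.

**Lemma 4.** Let $1\le t\le N\le d$, and let $\omega$ be a state on $(\wedge^N)^{\otimes n}$. Let $G$ consist of the first $t$ particles of each of the $n$ factors.

- (a) $H(G)\ge nt\log\frac N{et}$.
- (b) If $\binom d{N-t}\ge\binom dN$, then $H(G|Q)\ge0$ for every extension of $\omega$ to a register $Q$.

**Proof:** (a) For a permutation $\theta$ of $2N$ positions, let $V_\theta$ permute the tensor factors accordingly. On $(\mathbb C^d)^{\otimes2N}\otimes(\mathbb C^2)^{\otimes2N}$, consider the orthogonal projection
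$$\mathcal A:=\frac1{(2N)!}\sum_\theta\operatorname{sgn}(\theta)\,V_\theta\otimes V_\theta .$$
Let $|v\rangle:=|0\rangle^{\otimes N}|1\rangle^{\otimes N}$, and let $\Pi$ project onto $\wedge^N\otimes\wedge^N$. For $\xi\in\wedge^N\otimes\wedge^N$ and $s\ge0$, define
$$J\xi:=\binom{2N}N^{1/2}\mathcal A(\xi\otimes v),\qquad g:=\begin{pmatrix}1&\sqrt s\\-\sqrt s&1\end{pmatrix},\qquad B_s:=J^\dagger(\mathbb 1\otimes g^{\otimes2N})J .$$
The operator $\mathbb 1\otimes g^{\otimes2N}$ commutes with $\mathcal A$, so
$$B_s=\frac1{N!^2}\sum_\theta\operatorname{sgn}(\theta)\,\langle v|V_\theta g^{\otimes2N}|v\rangle\;\Pi V_\theta\Pi .$$

There are $\binom Nj^2N!^2$ permutations that send exactly $j$ of the first $N$ positions to the last $N$. For each of them, the matrix element above equals $(g_{01}g_{10})^j=(-s)^j$.

Let $\theta_j$ exchange positions $i$ and $N+i$ for all $i\le j$. Each of these permutations is $\theta_j$ multiplied on both sides by permutations that preserve the two halves. Hence $\operatorname{sgn}(\theta)\Pi V_\theta\Pi=(-1)^j\Pi V_{\theta_j}\Pi$, and
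$$B_s=\sum_{j=0}^N\binom Nj^2s^j\,\Pi V_{\theta_j}\Pi .$$
Taking $s=0$ shows that $J$ is an isometry. Since $g/\sqrt{1+s}$ is unitary, $\|B_s\|_\infty\le(1+s)^N$.

Let $\omega_{j_1\ldots j_n}$ be the marginal of $\omega$ on the first $j_i$ particles of factor $i$, for $1\le i\le n$. Apply $B_s$ to each pair of corresponding factors of $\omega\otimes\omega$. The swap identity gives
$$\sum_{j_1,\ldots,j_n}\Big(\prod_i\binom N{j_i}^2s^{j_i}\Big)\operatorname{Tr}\omega_{j_1\ldots j_n}^2=\operatorname{Tr}[B_s^{\otimes n}(\omega\otimes\omega)]\le(1+s)^{nN}.$$
All terms on the left are non-negative. Keep the one with every $j_i=t$, and put $s=t/N$. Using $(1+s)^N\le e^t$ and $\binom Nt\ge(N/t)^t$, we get
$$\operatorname{Tr}(\omega^G)^2\le(et/N)^{nt}.$$
Part (a) follows from $H(G)\ge-\log\operatorname{Tr}(\omega^G)^2$.

(b) Let $Z$ consist of the remaining particles. Apply data processing to the relative entropy between $\omega$ and the maximally mixed state on $(\wedge^N)^{\otimes n}$. This gives
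$$n\log\binom dN-H(GZ)\ge n\log\binom d{N-t}-H(Z).$$
Hence $H(G|Z)\le0$, and weak monotonicity gives $H(G|Q)\ge0$. $\square$

**Proof of Theorem 4:**

*Part 1.* For each channel use, distribute the unit vector of $\wedge^d$ as follows. Alice gets $N$ particles, and receiver $k$ gets a register $W_k$ of $\ell$ particles. This uses all $N+K\ell=d$ particles. Alice inputs her particles unchanged.

For a fixed label $x_k$, the state of $W_kY_k$ is unitarily equivalent to the maximally mixed state on $\wedge^{\ell+1}$. It does not depend on the other labels. Averaged over uniform $x_k$, it is maximally mixed on $\wedge^\ell\otimes\mathbb C^d$. The Holevo information of $x_k$ is therefore
$$\chi=\log\binom d\ell+\log d-\log\binom d{\ell+1}=\log\frac{d(\ell+1)}{d-\ell}>\log\ell=\log d-\log(3K).$$
By the Holevo–Schumacher–Westmoreland theorem [14], every rate below $\chi$ is achievable from the labels $x_k$ to receiver $k$. Alice encodes $(m_0,m_k)$ in the $k$th label sequence, simultaneously for all $k$.

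For $K=2$, apply Corollary 2 with $U_0$ trivial and $U_1,U_2$ copies of independent uniform labels. Then $\Delta_1=\Delta_2=\Delta=0$ and $I(W_kU_k:Y_k)=I(U_k:Y_k|W_k)=\chi$. So the stated triples lie in that region.

*Part 2.* Put $t:=\lceil\log d\rceil$. Since $d\ge12$ and $3$ divides $d$, we have $t\le d/3$ and $t\le\frac43\log d$. Thus $d/3\le N-t\le2d/3$, and the hypothesis of Lemma 4(b) holds.

Consider the state after the labels have been measured and before the Pauli operators are applied. Let $S$ be the string of labels, so that $H(S)\le2nK\log d$. Put $Q:=U_0S$ and $U:=U_1\cdots U_K$. Let $P_i$ consist of particle $i$ from each of the $n$ inputs, and put $G:=P_1\cdots P_t$.

The joint state of $QUP_1\cdots P_N$ is invariant under permutations of the $P_i$. The output $Y_k^n$ arises from $P_k$ by a unitary controlled by $Q$. With strong subadditivity, these two facts give
$$I(U_0U_k:Y_k^n)\le n\log d-H(P_k|U_kQ)\le n\log d-\tfrac1tH(G|U_kQ). \tag{9}$$

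Expanding the entropies verifies the identity
$$\begin{aligned}
\sum_kH(G|U_kQ)={}&(K-1)H(G|Q)+H(G|UQ)\\
&+I(U_1:\cdots:U_K|GQ)-I(U_1:\cdots:U_K|Q).
\end{aligned}$$
We bound the four terms. Since $Q$ is classical, Lemma 4(a) applies for each of its values and gives $H(G|Q)\ge nt\log\frac N{et}$. The second term is non-negative by Lemma 4(b). The third is non-negative by strong subadditivity. For the fourth, put $\zeta:=I(U_1:\cdots:U_K|U_0)$. Since $S$ is classical,
$$I(U_1:\cdots:U_K|Q)=\zeta+I(U:S|U_0)-\sum_kI(U_k:S|U_0)\le\zeta+2nK\log d .$$

Summing (9) over $k$ now yields
$$\sum_kI(U_0U_k:Y_k^n)\le n\Big[\log d+(K-1)\log\frac{etd}N+\frac{2K\log d}t\Big]+\frac\zeta t .$$
Here $etd/N\le2e\log d<8\log d$ and $t\ge\log d$, so the bracket is at most $\beta$. Also $\zeta/t\le\zeta$. This proves (8).

Given a pairwise assisted code, take $U_0=M_0$ and $U_k=M_kE_k$. Then $\zeta=0$. As in the proof of Theorem 3, Fano's inequality gives
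$$(1-\epsilon)n(R_0+R_k)-1\le I(U_0U_k:Y_k^n).$$
Sum over $k$, apply (8), and let $n\to\infty$ and $\epsilon\to0$.

*Part 3.* Let $C_k$ be the entanglement assisted capacity of the marginal channel to receiver $k$. Ignoring the other receivers turns a multipartite assisted code into a point to point code, so $R_0+R_k\le C_k$. With pairwise entanglement, Alice can devote a fraction $1/K$ of the channel uses to each receiver. She thereby sends $(m_0,m_k)$ to receiver $k$ at any rate below $C_k/K$. $\square$

**Remark:**

Part 2 remains true if every pair of receivers also shares its own independent entangled state. Each receiver's error depends only on his own marginal, so such states can be replaced by product states. This observation is due to Pereg, Deppe and Boche [29]. No collection of bipartite states can therefore reproduce the gain in Theorem 4.

## 6 Conclusions

We have shown that the common auxiliary in Marton's bound can be quantum if it is split into one share per receiver and tripartite entanglement is available. The resulting one-shot bound has error linear in the smoothing parameter, also in the unassisted and pairwise assisted cases. In the iid limit it is optimal for a common message, and on some channels it nearly doubles what pairwise entanglement allows.

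We have no bound on the auxiliary dimensions, so Theorems 2 and 3 do not give algorithms for computing capacities. We also do not know whether Corollary 2 gives the whole tripartite assisted capacity region when there are personal messages, even if only one receiver has one. Finally, the assisted Han–Kobayashi bound of [7] sends its common parts without entanglement. It would be interesting to see whether split quantum auxiliaries enlarge that region too.
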